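# On the Value of Derivatives in Global Optimization Based on Matérn Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are saved by exact derivative information when a Matérn Gaussian field, with known parameters and smoothness $\nu$, is minimized over the $d$-dimensional cube. For a fixed tolerance and a failure probability tending to zero, we find the asymptotic expected number of observations of the best adaptive algorithm. We then evaluate its constant as $d\to\infty$. In this iterated limit, an observation returning all derivatives of order at most $k<\nu$ is worth $(1+o(1))(1-k/\nu)\binom{d+k}{k}$ function values. In particular, for $\nu>1$ a gradient is worth $(1-1/\nu)d$ values to first order. For $d=1$ and $\nu=3/2$, a value together with its derivative is asymptotically worth $((3\sqrt3-1)/2)^{1/3}\approx1.28$ values.

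**Key words:** Global optimization, Statistical models, Derivative information, Average-case complexity

## 1. Introduction

Statistical models entered global optimization with the Wiener process and the P-algorithm, which observes where an improvement by a prescribed amount is most probable (Kushner, 1964; Žilinskas, 1985). Calvin and Žilinskas (2001) carried this algorithm over to the integrated Wiener process, whose derivative can also be observed. They wanted to know how the smoothness of the model affects the search, and how much is gained from derivatives. Their experiments showed little gain. Later experiments in several variables were more favorable (Wu et al., 2017).

Convergence rates cannot decide this question. With exact observations a gradient can be imitated by finite differences, so the gain lies in a constant factor. The known bounds for Wiener-type models (Calvin, 2011; Calvin et al., 2017; Grill et al., 2018) and for multivariate Gaussian models (Bull, 2011; de Freitas et al., 2012) do not resolve that factor. As we shall see, the relevant constant changes superexponentially with the dimension, and it must be found with relative error $o(1)$. The theoretical comparisons known to us concern other settings. Shekhar and Javidi (2021) treat noisy observations, and Fisher et al. (2025) study random feature regression by the replica method.

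In this paper we compute the factor for Matérn models in high dimension. The two questions of Calvin and Žilinskas turn out to have a common answer: *under a model of smoothness $\nu$, a partial derivative of order $k<\nu$ is worth $1-k/\nu$ function values.* The comparison is between the best adaptive algorithms with and without all derivatives up to order $k$. The tolerance is fixed, the failure probability tends to zero first, and the dimension tends to infinity afterwards.

The main step is a lower bound for every arrangement of observation points, including clusters and lattices. It rests on an inequality for Gram determinants (Lemma 4.1). For function values, related bounds that are sharp up to constant factors were obtained by Hinrichs et al. (2022) from Schur products. The spectral form of our error bounds resembles the approximate learning curves for random designs of Sollich and Halees (2002).

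The model and the results are described in Section 2. In Section 3 optimization is reduced to a design problem, which is solved for large dimension in Sections 4 and 5. Section 6 treats the one-dimensional model corresponding to the integrated Wiener process. A localization argument is given in the Appendix.

## 2. The Model and the Main Results

Fix $\nu>0$ and an integer $0\le k<\nu$. Let $\beta$ be the volume of the unit ball of $\mathbb R^d$, and put $\eta=2\nu/d$, $m=\binom{d+k}{k}$, and

$$\lambda_\kappa(\omega)=\frac{\eta}{\beta}\,(\kappa^2+|\omega|^2)^{-\nu-d/2}.\tag{2.1}$$

In the variable $u=|\omega|^d$, the radial part of $\lambda_0(\omega)\,d\omega$ is $\eta u^{-1-\eta}du$.

The objective function $Y$ is the centered Gaussian field with covariance $\int e^{i\omega\cdot(x-y)}\lambda_{\kappa_0}(\omega)\,d\omega$, where $\kappa_0>0$. Every isotropic Matérn field is a multiple of such a field. Its sample functions are $k$ times continuously differentiable. Let $M$ be the minimum of $Y$ on $Q=[0,1]^d$.

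An *observation of order $k$* at $x$ returns the $m$ exact numbers $\partial^\alpha Y(x)$, $|\alpha|\le k$. An algorithm chooses observation points in $Q$ sequentially, possibly at random, decides when to stop, and returns $\hat x\in Q$. Let $n_k(\epsilon,\delta)$ be the infimum of the expected number of observations over all algorithms with

$$P\big(Y(\hat x)>M+\epsilon\big)\le\delta .$$

A *design* is a locally finite set $X\subset\mathbb R^d$. Let $\sigma_{X,\kappa}(x)$ be the conditional standard deviation at $x$ under the spectral density $\lambda_\kappa$, given observations of order $k$ on $X$. Let $V_X$ be the span of the functions $\omega^\alpha e^{i\omega\cdot y}$ with $y\in X$ and $|\alpha|\le k$. For $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$ write $\|f\|_\kappa^2=\int|\hat f|^2/\lambda_\kappa$. Call $f$ *flat* on $X$ if its derivatives of order at most $k$ vanish there. The usual formulas for Gaussian prediction are

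$$\sigma_{X,\kappa}(x)=\operatorname{dist}_{L^2(\lambda_\kappa)}(e^{i\omega\cdot x},V_X)=\sup\{|f(x)|:\|f\|_\kappa\le1,\ f\text{ flat on }X\}.\tag{2.2}$$

Thus $\sigma_{X,\kappa}$ decreases when $X$ or $\kappa$ increases, and

$$\sigma_{hX,\kappa/h}(hx)=h^\nu\sigma_{X,\kappa}(x).\tag{2.3}$$

Tensor-product Lagrange interpolation of a fixed degree greater than $\nu$, on a grid of spacing $b$, reproduces $e^{i\omega\cdot x}$ with error at most $C\min\{1,(b|\omega|)^{\nu+1}\}$. Integrating the squared error against $\lambda_0$ gives

$$\sigma_{X,\kappa}(x)\le Cb^\nu\tag{2.4}$$

whenever $X$ contains the points of $b\mathbb Z^d$ within distance $Cb$ of $x$. Here $C=C(d,\nu)$. For $x\in Q$ and small $b$, the grid points in $Q$ suffice. For the prediction of a derivative of order $j\le k$, the same statements hold with exponent $\nu-j$ in (2.3) and (2.4).

Distant observations have little influence, in the following uniform sense.

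**LEMMA 2.1.** *Given $d$ and $\kappa,\theta>0$, there is an $r$ such that $\sigma_{X\cap B(x,r),\kappa}(x)\le(1+\theta)\sigma_{X,\kappa}(x)$ for all $X$ and $x$.*

*Proof.* Take a smooth $\chi$, supported in the open unit ball, with $\chi(0)=1$ and $\hat\chi\ge0$. Multiplication by $e^{i\xi\cdot y}$ increases $\|\cdot\|_\kappa$ by a factor of at most $(1+|\xi|/\kappa)^{\nu+d/2}$. Since $\hat\chi$ is a rapidly decreasing probability density, multiplication by $\chi((y-x)/r)$ has norm at most $1+\theta$ for large $r$. It preserves the value at $x$, and turns a function flat on $X\cap B(x,r)$ into one flat on $X$. Now use (2.2). ∎

Define $\operatorname{dens}X=\liminf_{L\to\infty}L^{-d}\#(X\cap[-L/2,L/2]^d)$ and

$$D_k(\kappa)=\inf\{\operatorname{dens}X:\ \sigma_{X,\kappa}\le1\text{ on }\mathbb R^d\},\qquad D_k=\lim_{\kappa\downarrow0}D_k(\kappa).$$

The limit is monotone, and it is finite by (2.4). A bump of height one and radius $r$ has norm $O(r^{-\nu})$ for $\kappa\le1/r$. For small $\kappa$, every admissible design therefore meets all balls of some fixed radius, and so $D_k>0$.

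**THEOREM 2.2.** *For all $d\ge1$, $0\le k<\nu$ and $\kappa_0,\epsilon>0$,*

$$\lim_{\delta\to0}\frac{n_k(\epsilon,\delta)}{(2\log(1/\delta))^{d/(2\nu)}}=D_k\;E\int_Q\frac{dx}{(Y(x)-M+\epsilon)^{d/\nu}}.\tag{2.5}$$

**THEOREM 2.3.** *For fixed $0\le k<\nu$, as $d\to\infty$,*

$$D_k=(1+o(1))\rho_*,\qquad \rho_*=\frac{\beta}{(2\pi)^d\,\eta\,(1-k/\nu)\,m}.\tag{2.6}$$

*Consequently, whatever the values of $\kappa_0$ and $\epsilon$,*

$$\lim_{\delta\to0}\frac{n_0(\epsilon,\delta)}{n_k(\epsilon,\delta)}=\frac{D_0}{D_k}=(1+o(1))\Big(1-\frac k\nu\Big)\binom{d+k}{k}.\tag{2.7}$$

For example, let $\nu>1$ and suppose that an observation of order one costs as much as $cd$ function values. For large $d$ and then small $\delta$, using gradients throughout is cheaper than using values if $c<1-1/\nu$, and more expensive if $c>1-1/\nu$. The theorems do not say how small $\delta$ must be, nor that the P-algorithm itself attains (2.5).

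The factor in (2.7) has a simple interpretation. A good design resolves the frequencies $|\omega|<1$, and the remaining frequencies act as noise. This noise has variance $1$ in a value. In a normalized derivative of order $k$ it has variance $\int_{|\omega|>1}|\omega|^{2k}\lambda_0=\nu/(\nu-k)$.

## 3. Number of Observations

For a positive continuous function $w$ on $Q$, let $n(w,h)$ be the smallest size of a design $X\subset Q$ with $\sigma_{X,\kappa_0}\le h^\nu w$ on $Q$. In the Appendix we show that

$$\lim_{h\to0}h^d\,n(w,h)=D_k\int_Qw^{-d/\nu}.\tag{3.8}$$

After any stopping time of an algorithm, the conditional law of $Y$ is the Gaussian law obtained by treating the chosen points as fixed (Traub et al., 1988). Denote its mean by $\hat Y$ and its standard deviation by $\sigma$. The increments of $Y-\hat Y$ have no larger variance than those of $Y$. By Dudley's entropy bound, the conditional mean of $\sup_Q|Y-\hat Y|$ therefore tends to zero with $\sup_Q\sigma$, uniformly over designs. If $\sigma\le h^\nu w$, with $w$ and $t>0$ fixed and $h\to0$, Borell's inequality gives

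$$P\Big(\sup_Q|Y-\hat Y|/w>t\;\Big|\;\text{data}\Big)\le\exp\Big(-\frac{(t-o(1))^2}{2h^{2\nu}}\Big).\tag{3.9}$$

Both inequalities can be found in Adler and Taylor (2007).

*Proof of Theorem 2.2.* Put $W=Y-M+\epsilon$ and $z=\sqrt{2\log(1/\delta)}$, and fix a small $\theta>0$.

Consider any algorithm with failure probability at most $\delta$, and add one observation at $\hat x$. With probability at least $1-\delta^\theta$, the conditional failure probability is at most $\delta^{1-\theta}$. For every $x\in Q$, the event $Y(x)<Y(\hat x)-\epsilon$ implies failure. Hence, with probability at least $1-\delta^\theta$,

$$\sigma\le\frac{\hat Y-M+\epsilon}{z'}\ \text{ on }Q,\qquad z'=-\Phi^{-1}(\delta^{1-\theta})\sim\sqrt{1-\theta}\,z,$$

where $\Phi$ is the normal distribution function.

Since $E\sup|\hat Y|\le E\sup|Y|$, it follows that $\sup\sigma\to0$ in probability, and then that $\sup|\hat Y-Y|\to0$ in probability. With probability tending to one, the number of observations is therefore at least $n(W,h)$, where $h^\nu=(1+\theta)/z'$. Now (3.8) and Fatou's lemma, followed by $\theta\to0$, give the lower bound.

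For the upper bound, choose a finite family of continuous functions $w\ge\epsilon$ such that, with probability at least $1-\theta$, $W$ is uniformly within $\theta\epsilon$ of a member. Use the following algorithm.

1. Observe on a grid with mesh tending to zero and $o(z^{d/\nu})$ points. Let $\hat x$ be the best grid point, and let $w$ be the member of the family closest to $\hat Y-Y(\hat x)+\epsilon$.
2. Observe on a design attaining $n(w,h)$, where $h^\nu=(1-4\theta)/z$. Return $\hat x$ if its conditional failure probability is now at most $\delta$.
3. Otherwise observe on a grid of $O(z^{d/\nu})$ points that makes $\sigma\le\epsilon/(4z)$, and return a minimizer of $\hat Y$.

Failure in step 3 requires $\sup|Y-\hat Y|>\epsilon/2$. By (3.9), this has conditional probability less than $\delta$ when $\delta$ is small. So the algorithm is admissible.

With probability at least $1-\theta-o(1)$, we have $|w-W|\le2\theta\epsilon$ and, after step 2, $\hat Y-Y(\hat x)+\epsilon\ge(1-3\theta)w$ on $Q$. By (3.9), the latter inequality makes the algorithm stop at step 2. Since $w,W\ge\epsilon$, the expected number of observations is at most

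$$z^{d/\nu}\Big(D_k\,E\int_QW^{-d/\nu}+O(\theta)+o(1)\Big).$$

Letting $\theta\to0$ finishes the proof. ∎

## 4. Lower Bound for Arbitrary Designs

In this section and the next, $o(1)$ refers to $d\to\infty$ and is uniform over designs.

Let $\gamma_t$ be the density of $N(0,(t/d)I_d)$. Evaluating a gamma integral gives

$$\lambda_\kappa=\nu_d\int_0^\infty\gamma_t\,e^{-d\kappa^2/(2t)}\,t^{-\nu-1}dt,\qquad \nu_d=\nu\,\frac{\Gamma(d/2)(d/2)^\nu}{\Gamma(\nu+d/2)}\to\nu.\tag{4.10}$$

The unresolved part of the spectrum will be represented by

$$\mu_a=\nu\int_a^\infty\gamma_t\,t^{-\nu-1}dt.$$

Let $X$ have $n$ points, so that $\dim V_X=nm$. For a positive density $\mu$ with $V_X\subset L^2(\mu)$, let $G[\mu]$ be the Gram matrix of the functions $\omega^\alpha e^{i\omega\cdot y}$. Define $K_\mu$ by

$$\frac1{K_\mu(\omega)}=\min\Big\{\int|g|^2\mu:\ g\in V_X,\ g(\omega)=1\Big\}.$$

Then $K_\mu=\sum_l|g_l|^2$ for any orthonormal basis $(g_l)$ of $V_X$ in $L^2(\mu)$. Also $\int K_\mu\,\mu'=\operatorname{tr}(G[\mu]^{-1}G[\mu'])$, and $1/K_\mu$ is superadditive in $\mu$.

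**LEMMA 4.1.** *For fixed $1\le a<b$,*

$$\log\det G[\mu_a]-\log\det G[\mu_b]\le nm\big((\nu-k)\log(b/a)+o(1)\big).$$

*Proof.* For $s\ge0$ put $r_t=t/(t+s)$ and

$$\mu^{(s)}=\nu\int_a^\infty r_t^k\,\gamma_{t+s}\,t^{-\nu-1}dt.$$

We first show that

$$\log\det G[\mu_a]-\log\det G[\mu^{(s)}]\le nm\min\{k\log(1+s),\,e_d(s)\},\tag{4.11}$$

where $e_d(s)$ does not depend on $X$ and tends to zero for each $s$.

Order the basis of $V_X$ point by point, and at each point by nondecreasing $|\alpha|$. Let $g_l$ be the unnormalized Gram–Schmidt vectors in $L^2(\mu^{(s)})$. If index $l$ belongs to the point $y$, put $f_l=e^{-i\omega\cdot y}g_l$. The map

$$g\mapsto e^{i\omega\cdot y}\big((e^{-i\omega\cdot y}g)*\gamma_s\big)$$

is triangular on $V_X$, and its diagonal entries at the indices belonging to $y$ equal one. A Gram determinant is the product of the squared distances of the basis vectors from the spans of their predecessors. Therefore

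$$\frac{\det G[\mu_a]}{\det G[\mu^{(s)}]}\le\prod_l\frac{\int|f_l*\gamma_s|^2\mu_a}{\int|f_l|^2\mu^{(s)}}.\tag{4.12}$$

Let $p_{\alpha,t}$ be the orthonormal Hermite polynomials for $\gamma_{t+s}$. Convolution with $\gamma_s$ takes $p_{\alpha,t}$ to $r_t^{|\alpha|/2}$ times the corresponding orthonormal polynomial for $\gamma_t$. In particular it is a contraction from $L^2(\gamma_{t+s})$ to $L^2(\gamma_t)$. So each factor in (4.12) is at most $(1+s)^k$, which is the first bound in (4.11).

Separating the degrees below $k$ gives the finer estimate

$$\int|f*\gamma_s|^2\mu_a\le\int|f|^2\mu^{(s)}+\nu\int_a^\infty(1-r_t^k)\sum_{|\alpha|<k}\Big|\int f\,p_{\alpha,t}\,\gamma_{t+s}\Big|^2t^{-\nu-1}dt.$$

The $m$ functions $f_l$ belonging to one point are orthogonal in $L^2(\mu^{(s)})$. For these functions Bessel's inequality gives

$$\sum_l\frac{|\int f_l\,p_{\alpha,t}\,\gamma_{t+s}|^2}{\int|f_l|^2\mu^{(s)}}\le\int\frac{p_{\alpha,t}^2\,\gamma_{t+s}^2}{\mu^{(s)}}\le\sup_\omega\frac{\gamma_{t+s}}{\mu^{(s)}}.$$

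Let $A_d(t)$ be this supremum multiplied by $t^{-\nu}/d$. There are at most $mk/d$ indices with $|\alpha|<k$, and $1-r_t^k\le ks/t$. Taking logarithms in (4.12), we obtain the second bound in (4.11) with

$$e_d(s)=\nu k^2s\int_a^\infty A_d(t)\,t^{-2}dt.$$

To see that $e_d(s)\to0$, write $\tau=t+s$. We have $\gamma_{\tau'}\ge e^{-1/2}\gamma_\tau$ for $\tau\le\tau'\le\tau(1+1/d)$. Hence $A_d(t)$ is bounded uniformly in $d$ and $t\ge a$. The inequality of arithmetic and geometric means also gives

$$\gamma_{\tau/(1+v)}+\gamma_{\tau/(1-v)}\ge2(1-v^2)^{d/4}\gamma_\tau.$$

Integrating over $0\le v\le d^{-1/2}$ shows that $A_d(t)=O(d^{-1/2})$ for each $t>a$. Dominated convergence now applies, and (4.11) is proved.

Next let $T$ have density proportional to $t^{k-\nu-1}$ on $[a,\infty)$. Pareto laws are generalized gamma convolutions, and hence self-decomposable (Thorin, 1977; Bondesson, 1992). That is, $(b/a)T$ has the law of $T+S$ for some $S\ge0$ independent of $T$. Since

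$$\mu^{(s)}=\frac{\nu a^{k-\nu}}{\nu-k}\,E\big[(T+s)^{-k}\gamma_{T+s}\big],$$

we have $\mu_b=(a/b)^{\nu-k}E\mu^{(S)}$. By concavity of $\log\det$,

$$\log\det G[\mu_b]\ge-nm(\nu-k)\log(b/a)+E\log\det G[\mu^{(S)}].$$

The law of $S$ does not depend on $d$, and $E\log(1+S)<\infty$. The lemma follows from (4.11) by dominated convergence. ∎

Applying $1-x\le-\log x$ to the eigenvalues of $G[\mu_a]^{-1}G[\mu_b]$, we obtain

$$\int K_{\mu_a}(\mu_a-\mu_b)\le nm\big((\nu-k)\log(b/a)+o(1)\big).\tag{4.13}$$

We now transfer this bound to individual spheres of radius close to one.

**LEMMA 4.2.** *Fix $0<\theta<1/2$ and let $a=1+\theta-\theta^2$. For large $d$ and all $u\in[1/d,d^2]$, the average of $K_{\mu_a}$ over the sphere $|\omega|^d=u$ is at most $(1-k/\nu+C\theta)nm$, where $C$ depends only on $\nu$.*

*Proof.* Let $\xi=\sqrt S\,Z$, where now $S$ is uniform on $[\theta,2\theta]$ and $Z$ is independent with density $\gamma_1$. For $\omega$ on the sphere, let $A$ be the event that both $\big||Z|^2-1\big|$ and $|\omega\cdot Z|$ are at most $d^{-1/4}$. We have $|\omega|\to1$ and $P(A)\to1$ uniformly.

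The space $V_X$ is invariant under translations. So for $g\in V_X$,

$$|g(\omega)|^2\le K_{\mu_a}(\omega+\xi)\int|g(\cdot-\xi)|^2\mu_a.$$

Since $\mu_a*\gamma_s\le(1+s)^{\nu+1}\mu_a$, the last integral has mean at most $(1+2\theta)^{\nu+1}\int|g|^2\mu_a$. The Cauchy–Schwarz inequality then gives

$$P(A)^2K_{\mu_a}(\omega)\le(1+2\theta)^{\nu+1}E\big[1_AK_{\mu_a}(\omega+\xi)\big].$$

Now let $\omega$ be uniform on the sphere. The law of $\omega+\xi$ restricted to $A$ is rotation invariant. On $A$, the derivative of $|\omega+\xi|^2$ with respect to $S$ is $1+o(1)$. Under this restricted law the squared radius therefore has density at most $(1+o(1))/\theta$, supported in $[1+\theta-o(1),\,1+2\theta+o(1)]$.

Put $b=1+2\theta+\theta^2$. Under $\mu_a-\mu_b$ the squared radius has density

$$y\mapsto\nu\,E\big[(y/|Z|^2)^{-\nu-1}|Z|^{-2};\ a\le y/|Z|^2\le b\big],$$

which is at least $(1-o(1))\nu b^{-\nu-1}$ on that support. The required average is thus at most

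$$(1+o(1))\frac{(1+2\theta)^{\nu+1}b^{\nu+1}}{\nu\theta}\int K_{\mu_a}(\mu_a-\mu_b).$$

Apply (4.13) and $\log(b/a)\le\theta(1+2\theta)$. ∎

*Proof of the lower bound in (2.6).* Fix $0<q<1$. Choose $\theta,u_0>0$ and $q'$ with

$$q\,\frac{1-k/\nu+C\theta}{(1-\theta)(1-k/\nu)}<q'<1-u_0 .$$

Take $a$ from Lemma 4.2, and put $\kappa=d^{-2}$ and $\lambda=\lambda_\kappa$. Suppose that a design $X_\infty$ of density at most $q\rho_*$ has $\sigma_{X_\infty,\kappa}\le1$. Let $X=X_\infty\cap[-L/2,L/2]^d$, where $L\to\infty$ along a sequence realizing the density. Write $p_\mu=(2\pi)^dL^{-d}K_\mu$.

For an orthonormal basis $(g_l)$ of $V_X$ in $L^2(\lambda)$,

$$\int\lambda-\sigma_{X,\kappa}^2(x)=\sum_l\Big|\int e^{i\omega\cdot x}\,\overline{g_l}\,\lambda\Big|^2\ge0 .$$

Integrate over $x\in\mathbb R^d$. Plancherel's theorem on the right and Lemma 2.1 on the left give

$$\liminf_{L\to\infty}\int\lambda^2p_\lambda\ge\int\lambda-1.\tag{4.14}$$

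We also need a bound of the kind used in sampling theory (Landau, 1967). Let $\chi$ be smooth, compactly supported, and equal to one near $[-1/2,1/2]^d$, and put $\chi_L=\chi(\cdot/L)$. Then $g(\omega)=\int g(\omega+\xi)\hat\chi_L(\xi)\,d\xi$ for $g\in V_X$. Hence

$$K_\mu(\omega)\le\int\frac{|\hat\chi_L(\xi)|^2}{\mu(\omega+\xi)}\,d\xi.$$

We can take $\int\chi^2$ arbitrarily close to one. So if $\mu$ is continuous and $1/\mu$ has at most polynomial growth, then

$$\limsup_{L\to\infty}p_\mu\le1/\mu\quad\text{locally uniformly.}\tag{4.15}$$

We estimate the left side of (4.14) on three ranges of $u=|\omega|^d$, always letting $L\to\infty$ first.

The range $u<u_0$ contributes at most $\int_{u<u_0}\lambda$, by (4.15).

On the range $u>d^2$ we have $\lambda\le\eta/(\beta d^2)$. Since $\int\lambda p_\lambda=(2\pi)^dnm/L^d$, this range contributes $O(d^{-2})=o(\eta)$.

For the middle range put $\lambda'=\lambda-(1-\theta)\mu_a$. By (4.10), $\lambda'\ge\theta\lambda/2$ everywhere when $d$ is large. Moreover,

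$$\frac{\mu_a(\omega)}{\lambda_0(\omega)}=\frac{\nu}{\nu_d}\,P\Big(\frac{d|\omega|^2}{2U}\ge a\Big),$$

where $U$ is a standard gamma variable with shape $\nu+d/2$. As $a>1$, this ratio tends to zero uniformly for $u_0\le u\le d^2$. On that range both $\lambda$ and $\lambda'$ are therefore $(1+o(1))\eta/(\beta u)$.

Superadditivity and (4.15) give

$$p_\lambda\le\Big(\lambda'+\frac{1-\theta}{p_{\mu_a}}\Big)^{-1},$$

up to a factor tending to one as $L\to\infty$. The right side is increasing and concave in $p_{\mu_a}$. By Lemma 4.2, the spherical average of $p_{\mu_a}/(1-\theta)$ is at most $q'\beta/\eta$. By Jensen's inequality, the spherical average of $\lambda p_\lambda$ is then at most $(1+o(1))q'/(q'+u)$. The middle range thus contributes at most

$$(1+o(1))\,\eta\int_{u_0}^\infty\frac{q'\,du}{u(q'+u)}=\eta\log\frac{u_0+q'}{u_0}+o(\eta).$$

On the other hand,

$$\int_{u>u_0}\lambda=(1-O(d^{-3}))\,u_0^{-\eta}\ge1+\eta\log(1/u_0)-o(\eta).$$

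Hence (4.14) implies $\log(u_0+q')\ge-o(1)$, which is false for large $d$. Therefore $D_k\ge D_k(d^{-2})\ge q\rho_*$ for large $d$. ∎

## 5. Upper Bound by Random Designs

We construct a design by adding Poisson points to a much sparser design. The construction must control the variance of the derivatives as well as that of the values, at every point of $\mathbb R^d$.

Let $\mathcal H_j$ be the space of real homogeneous harmonic polynomials of degree $j$, normed by the root mean square on the unit sphere. The dimension $\ell$ of $\mathcal H_k$ satisfies $\ell\le d^k$ and $\ell/m\to1$. An orthonormal basis $H_1,\dots,H_\ell$ satisfies $\sum_lH_l(\omega)^2=\ell|\omega|^{2k}$.

In this section $Y$ has spectral density $\lambda_\kappa$, with $\kappa>0$ arbitrary. Let $v_j(X)$ be the supremum, over $x\in\mathbb R^d$ and unit $H\in\mathcal H_j$, of the conditional variance of $H(\nabla)Y(x)$ given the observations on $X$. Put $c_j=\nu/(\nu-j)$. Call a quantity *negligible* if it is $O(e^{-cd})$ for some $c>0$.

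We use two published inequalities. The first is the sharp Hausdorff–Young inequality (Beckner, 1975). For $\varphi(y)=(2\pi)^{-d}\int e^{i\omega\cdot y}F(\omega)\,d\omega$ it states that

$$\int|\varphi|^4\le\Big(\frac4{3\sqrt3}\Big)^d\Big((2\pi)^{-d}\int|F|^{4/3}\Big)^3.\tag{5.16}$$

The second is Talagrand's inequality for Poisson processes (Reynaud-Bouret, 2003). Let $\zeta$ take values in a separable real Hilbert space, with $\|\zeta\|\le\tau$. Let $S$ be the centered sum of $\zeta$ over a Poisson process with finite mean measure, and let $v=\sup_{\|e\|\le1}E\langle e,S\rangle^2$. For $0<\theta\le1$, $t>0$ and an absolute constant $C$,

$$P\big(\|S\|>(1+\theta)E\|S\|+C\sqrt{vt}+C\tau t/\theta\big)\le e^{-t}.\tag{5.17}$$

**LEMMA 5.1.** *Fix $q>1$. The following holds for large $d$, uniformly in $\kappa$. If $v_j(X_0)\le d^{\eta}c_j$ for $j\in\{0,k\}$, then some design $X\supset X_0$ has $v_j(X)\le c_j$ for $j\in\{0,k\}$ and*

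$$\operatorname{dens}X\le\operatorname{dens}X_0+(q+o(1))\rho_*.$$

*Proof.* Consider

$$J(g)=\int_0^\infty\Big(\frac{(1-g(u))^2-1_{\{u>1\}}}{u}+\frac{g(u)^2}{q}\Big)du.$$

For $g(u)=q/(q+u)$ this equals $-\log q$. By approximation, fix a smooth compactly supported $g:[0,\infty)\to[0,1]$, equal to one near zero, with $J=J(g)<0$. Let $\Pi$ and $\Pi_1$ be independent Poisson processes of intensities $\rho=q\rho_*$ and $\rho/d$.

*A linear predictor.* Fix $x$, $j\in\{0,k\}$ and a unit $H\in\mathcal H_j$. Let $R$ be $Y$ minus its conditional mean given the observations on $X_0$. Norms and inner products of linear functionals of $R$ are taken in $L^2$ of the Gaussian measure, with the Poisson processes held fixed.

Let $0\le\psi\le1$ be smooth and radial, equal to one for $|\omega|\le1/4$ and to zero for $|\omega|\ge1/2$. Define

$$F_0=H(i\omega)\psi(\omega),\qquad F_l=H(i\omega)\big(g(|\omega|^d)-\psi(\omega)\big)\frac{\overline{H_l(i\omega)}}{\ell\,|\omega|^{2k}}\quad(1\le l\le\ell).$$

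Their transforms $\varphi_l$, defined as in (5.16), are real Schwartz functions. Put

$$\zeta(y)=\rho^{-1}\Big(\varphi_0(x-y)R(y)+\sum_{l\ge1}\varphi_l(x-y)H_l(\nabla)R(y)\Big).$$

This variable is known once $X_0\cup\{y\}$ has been observed.

We have $F_0+\sum_lF_lH_l(i\omega)=H(i\omega)g(|\omega|^d)$. So the bias $B=H(\nabla)R(x)-\rho\int\zeta$ is the residual of a functional of $Y$ with multiplier $H(i\omega)(1-g(|\omega|^d))$. Bounding it by its unconditional variance gives

$$\|B\|^2\le\eta\int_0^\infty(1-g)^2u^{2j/d-1-\eta}du=c_j+\eta\int_0^\infty\frac{(1-g)^2-1_{\{u>1\}}}{u}du+o(\eta).\tag{5.18}$$

By the hypothesis on $X_0$, $\|\zeta(y)\|\le a(x-y)$, where

$$a=\rho^{-1}d^{\eta/2}\Big(|\varphi_0|+\Big(c_k\sum_{l\ge1}\varphi_l^2\Big)^{1/2}\Big).$$

Plancherel's theorem gives

$$\int\varphi_0^2\le\frac{2^{-d}\beta}{(2\pi)^d},\qquad\sum_{l\ge1}\int\varphi_l^2\le\frac{(1+o(1))\beta}{(2\pi)^d\ell}\int_0^\infty g^2 .$$

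Since $d^\eta\to1$, the definition of $\rho_*$ yields

$$\rho\int a^2\le\frac\eta q\int_0^\infty g^2+o(\eta).\tag{5.19}$$

Each $F_l$ is bounded by a power of $d$ and supported in a set of volume $O(\beta)$. Since $4<3\sqrt3$, (5.16) shows that $\rho\int a^4\le\tau^4$ for some negligible $\tau$.

Redefine $\zeta(y)$ to be zero where $a(x-y)>\tau$, and also outside a sufficiently large ball. As $\rho\int_{a>\tau}a\le\tau$, this changes $B$ by at most $2\tau$ in norm. So (5.18) remains valid up to $o(\eta)$.

*Concentration.* We apply (5.17) three times, with $t=d^{k+3}$ and $\theta=1/d$.

The process $\Pi_1$ serves to remove the large eigenvalues of $\Sigma=\rho\int\zeta\otimes\zeta$, as in the sampling method of Frieze et al. (2004). The operator $\hat\Sigma=d\sum_{y\in\Pi_1}\zeta(y)\otimes\zeta(y)$ has mean $\Sigma$. In the Hilbert–Schmidt norm, its summands are at most $d\tau^2$ and $E\|\hat\Sigma-\Sigma\|^2\le d\tau^4$. So $\|\hat\Sigma-\Sigma\|$ is negligible, except with probability $e^{-t}$.

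Fix such a $\Pi_1$. Let a prime denote projection onto the orthogonal complement of $\{\zeta(y):y\in\Pi_1\}$. Since $\hat\Sigma e'=0$, the quantity

$$\rho\int\langle e,\zeta'\rangle^2=\langle e',(\Sigma-\hat\Sigma)e'\rangle$$

is negligible, uniformly for $\|e\|\le1$.

Let $S=\sum_{y\in\Pi}\zeta'(y)-\rho\int\zeta'$, and apply (5.17) to $\langle B',S\rangle$ and to $S$. Except with probability $2e^{-t}$, the former is negligible and $\|S\|^2\le\rho\int a^2+o(\eta)$.

The conditional variance of $H(\nabla)Y(x)$ given $X_0\cup\Pi_1\cup\Pi$ is at most $\|B'-S\|^2$. By (5.18) and (5.19), with probability at least $1-3e^{-t}$ it is therefore at most

$$c_j+\eta J+o(\eta).\tag{5.20}$$

*Uniformity in $x$ and $H$.* For $|x-x'|\le1$ we claim that

$$\|H(\nabla)R(x)-H(\nabla)R(x')\|\le C|x-x'|^{b},\qquad b=\tfrac12\min\{1,\nu-k\},\tag{5.21}$$

with $C$ independent of $d$ and $\kappa$. Take an integer $p>\nu$, and split $H(\nabla)R$ using the multipliers $1-(1-e^{-|\omega|^2})^p$ and $(1-e^{-|\omega|^2})^p$.

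The first multiplier corresponds to a fixed linear combination of Gaussian densities. Its translates by $x$ and $x'$ differ by at most $C|x-x'|$ in $L^1$, so the bound on $v_j(X_0)$ controls this part. The increment of the second part has variance at most its unconditional variance, which is bounded by

$$8\nu|x-x'|^{2b}\int_0^\infty r^{2b+2j-2\nu-1}\min\{1,r^{4p}\}\,dr .$$

The integral is finite, and (5.21) follows. Further conditioning preserves this bound.

Choose a constant $C'$ so that the right side of (5.21) is at most $d^{-2}$ within each cell of the lattice $d^{-C'}\mathbb Z^d$. Choose also a $d^{-2}$-net of the unit sphere of $\mathcal H_k$, with at most $(3d^2)^\ell$ elements. Call a lattice point bad if the bound (5.20) fails there for $H=1$ or for an element of the net.

Let $X$ consist of $X_0$, $\Pi$, $\Pi_1$ and all bad points. At a bad point the variances in question are now zero. The conditional standard deviation is a seminorm in $H$, so passing to all $H$ and all $x$ costs only $O(d^{-2})=o(\eta)$. Since $J<0$, we obtain $v_j(X)\le c_j$ for large $d$.

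The expected number of bad points per unit volume is at most

$$3d^{C'd}\big(1+(3d^2)^\ell\big)e^{-d^{k+3}}.$$

This is $o(\rho_*)$, because $\log(1/\rho_*)=O(d\log d)$. Fatou's lemma, along cubes realizing $\operatorname{dens}X_0$, gives a realization with the asserted density. ∎

*Proof of the upper bound in (2.6).* Fix $\kappa>0$. Let $D^*$ be the infimum of the densities of designs with $v_j\le c_j$ for $j\in\{0,k\}$. It is finite by (2.4), and $D_k(\kappa)\le D^*$.

Dilate such a design by the factor $d^{1/d}$. This divides its density by $d$. By (2.3) and monotonicity in $\kappa$, the dilated design satisfies the hypothesis of Lemma 5.1. Hence

$$D^*\le D^*/d+(q+o(1))\rho_* .$$

The estimate is uniform in $\kappa$, and $q>1$ is arbitrary, so $D_k\le(1+o(1))\rho_*$. Together with Section 4 and Theorem 2.2, this proves Theorem 2.3. ∎

## 6. The One-Dimensional Case

For $d=1$ and $\nu=3/2$,

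$$\|f\|_\kappa^2=\frac1{3\pi}\int\big(f''^2+2\kappa^2f'^2+\kappa^4f^2\big).$$

The leading term is a multiple of the energy of the integrated Wiener process. Up to a constant, the integral in (2.5) is the one found in Section 4 of Calvin and Žilinskas (2001).

**THEOREM 6.1.** *For $d=1$ and $\nu=3/2$, we have $D_0/D_1=((3\sqrt3-1)/2)^{1/3}$.*

*Proof.* Designs admissible for small $\kappa$ have uniformly bounded gaps. For $f$ vanishing on such a design, Poincaré's inequality and $\|f'\|_2^2\le\|f\|_2\|f''\|_2$ give $\int(f^2+f'^2)\le C\int f''^2$. We may therefore put $\kappa=0$ in (2.2). We also omit the factor $3\pi$, which does not affect the ratio.

Let $h_i$ be the gaps and $p_i$ the slopes of $f$ at the design points. On each gap, $f$ splits orthogonally into a cubic and a function flat at both ends. The cubic has energy $4(p_i^2+p_ip_{i+1}+p_{i+1}^2)/h_i$.

With derivatives, the largest variance on a gap is $h_i^3/192$. With values only, the variance at the midpoint of gap $0$ is $(h_0^3+3h_0^2V)/192$. Here $V$ is the supremum of $(p_0-p_1)^2$ divided by the total energy of the cubics, and it increases with every gap.

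Write the least energy on one side of a point with slope $p$ as $p^2/c$. Eliminating one slope across a gap $h$ gives

$$c=h\,\phi(\tilde c/h),\qquad\phi(x)=\frac{4x+1}{4(3x+1)},\qquad 0<\phi'\le\tfrac14,$$

where $\tilde c$ is the corresponding number at the next point. For $h_0=1$, with numbers $c$ and $c'$ on the two sides,

$$V=\frac{12cc'+c+c'}{12cc'+4c+4c'+1}.$$

Unit gaps give $c=c'=c_*=1/(2\sqrt3)$ and $V=V_*=(\sqrt3-1)/2$. The variance at position $t$ in a gap is then $y^2/(4\sqrt3)+(\sqrt3-1)y^3/6$, where $y=t(1-t)$. Its maximum is $(1+3V_*)/192$, attained at the midpoint.

It remains to show that a design with variance at most $(1+3V_*)/192$ has density at least one. Suppose that $h_0>1$, and compute $V$ after replacing every gap $h_i$ by $\min\{h_i,1\}$. The variance bound at the midpoint gives $h_0-1\le V_*-V$.

The expression for $V$ is nonnegative and concave in each variable, so $V\ge V_*cc'/c_*^2$. For $h\le1$ the recursion gives

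$$1-c/c_*\le(1-h)+\tfrac14(1-\tilde c/c_*).$$

Combining these facts,

$$(h_0-1)_+\le V_*\sum_{i\ne0}4^{1-|i|}(1-h_i)_+ .$$

The coefficients on the right sum to $8V_*/3<1$. Summing the corresponding inequalities over consecutive gaps gives $\sum(h_i-1)\le O(1)$, as required. By scaling, $D_0/D_1=(1+3V_*)^{1/3}$. ∎

In this model, as $\delta\to0$, derivatives save about 22 per cent of the observation points while doubling the data collected at each. This is consistent with the small benefit seen by Calvin and Žilinskas. For the same smoothness in high dimension, (2.7) shows that gradients divide the number of observations by about $d/3$.

## Appendix

We prove (3.8), with $d$ fixed. The subdivision into cubes follows the usual argument of quantization theory (Zador, 1982). The unimportance of low frequencies in dense interpolation is a theme of Stein (1999).

Divide $Q$ into congruent cubes $Q_i$, and fix a small $\theta>0$.

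*Lower bound.* Let $X$ attain $n(w,h)$, and put $h_i=h(\max_{Q_i}w)^{1/\nu}$. For fixed $\kappa$ and small $h$, (2.3) gives $\sigma_{X/h_i,\kappa}\le1$ on the cube $Q_i/h_i$. The side $L$ of this cube tends to infinity.

Keep only the points interior to this cube. By Lemma 2.1 and (2.4), adding $O(L^{d-1})$ points near its boundary makes the standard deviation at most $1+\theta$ throughout the cube. Repeat this design periodically, and contract it by the factor $a=(1+\theta)^{-1/\nu}$. The result is admissible for $D_k(\kappa/a)$. Hence the interior of $Q_i$ contains at least

$$\big(a^dD_k(\kappa/a)-o(1)\big)\,|Q_i|\,h_i^{-d}$$

points of $X$. Sum over $i$, let $h\to0$ and then $\kappa,\theta\to0$, and refine the partition.

*Upper bound.* Now put $h_i=h(\min_{Q_i}w)^{1/\nu}$, and let $\kappa>0$ be a small number to be chosen below. By Lemma 2.1, for some large $L$ there is a set of at most $(D_k+\theta)L^d$ points giving standard deviation at most $1+\theta$, under $\lambda_\kappa$, on a cube of side $L$.

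Cover each $Q_i$ by copies of this cube scaled by $h_i$. We obtain a design $X'$ with at most $(D_k+\theta+o(1))\sum_i|Q_i|h_i^{-d}$ points, for which

$$\sigma_{X',\kappa_1}\le(1+\theta)h^\nu w\ \text{ on }Q,\qquad\kappa_1=\kappa/\min_ih_i .$$

Let $X$ be the union of three sets: $X'\cap Q$, the coarse grid $(h/\theta)\mathbb Z^d\cap Q$, and the points of $ch\mathbb Z^d\cap Q$ within distance $2\theta$ of $\partial Q$. The two grids add $O(\theta)h^{-d}$ points. By (2.4), a suitable $c$ independent of $\theta$ ensures that $\sigma_{X,\kappa_0}\le h^\nu w$ within distance $\theta$ of $\partial Q$.

Let $0\le\chi\le1$ be smooth, supported in the interior of $Q$, and equal to one at the points of $Q$ at distance at least $\theta$ from $\partial Q$. We claim that $\|\chi f\|_{\kappa_0}\le1+o(1)$ as $h\to0$, uniformly over $f$ flat on $X$ with $\|f\|_{\kappa_0}\le1$.

Any sequence of such functions with $h\to0$ has a subsequence $f_n$ converging weakly and locally uniformly. The limit $f_\infty$ vanishes on $Q$, because the grids become dense. Thus $g_n=f_n-f_\infty$ tends weakly to zero, $\chi g_n=\chi f_n$, and $\limsup\|g_n\|_{\kappa_0}\le1$.

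Let $A$ be the Fourier multiplier $\lambda_{\kappa_0}^{-1/2}$. In frequency, $A\chi A^{-1}-\chi$ has kernel $\hat\chi(\omega-\xi)(A(\omega)/A(\xi)-1)$. This kernel is Hilbert–Schmidt on $|\xi|\le T$ and has operator norm $O(1/T)$ on $|\xi|>T$. The operator is therefore compact on $L^2$. It follows that $\|\chi g_n\|_{\kappa_0}\le\|g_n\|_{\kappa_0}+o(1)$, which proves the claim.

The function $g=\chi f$ is flat on $X'$ and vanishes on all of $b\mathbb Z^d$, where $b=h/\theta$. By Poisson summation,

$$\hat g(\omega)=-\sum_{l\in\mathbb Z^d\setminus\{0\}}\hat g(\omega+2\pi l/b).$$

Apply the Cauchy–Schwarz inequality to this sum for $\omega\in[-\pi/b,\pi/b]^d$, and use $|\omega|\ge\pi/b$ elsewhere. This gives $\int|g|^2\le Cb^{2\nu+d}\|g\|_{\kappa_0}^2$. Since

$$(\kappa_1^2+|\omega|^2)^{\nu+d/2}\le(1+\theta)|\omega|^{2\nu+d}+C_\theta\,\kappa_1^{2\nu+d},$$

we obtain

$$\|g\|_{\kappa_1}^2\le\big(1+\theta+C_{\theta,w}\,\kappa^{2\nu+d}\big)\|g\|_{\kappa_0}^2 .$$

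Choose $\kappa$ so that the factor is at most $1+2\theta$. By (2.2), $\sigma_{X,\kappa_0}\le(1+O(\theta))h^\nu w$ on all of $Q$ for small $h$. Replace $h$ by $(1-O(\theta))h$, let $\theta\to0$, and refine the partition. This proves (3.8). ∎

## References

Adler, R. and Taylor, J. (2007), *Random Fields and Geometry*. Springer, New York.

Beckner, W. (1975), Inequalities in Fourier analysis. *Annals of Mathematics* 102: 159–182.

Bondesson, L. (1992), *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, New York.

Bull, A. (2011), Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research* 12: 2879–2904.

Calvin, J. (2011), A lower bound on complexity of optimization under the r-fold integrated Wiener measure. *Journal of Complexity* 27: 404–416.

Calvin, J., Hefter, M. and Herzwurm, A. (2017), Adaptive approximation of the minimum of Brownian motion. *Journal of Complexity* 39: 17–37.

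Calvin, J. and Žilinskas, A. (2001), On convergence of a P-algorithm based on a statistical model of continuously differentiable functions. *Journal of Global Optimization* 19: 229–245.

de Freitas, N., Smola, A. and Zoghi, M. (2012), Exponential regret bounds for Gaussian process bandits with deterministic observations. *Proceedings of the 29th International Conference on Machine Learning*.

Fisher, K., Li, M., Marzouk, Y. and Schorlepp, T. (2025), Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050.

Frieze, A., Kannan, R. and Vempala, S. (2004), Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM* 51: 1025–1041.

Grill, J.-B., Valko, M. and Munos, R. (2018), Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems* 31.

Hinrichs, A., Krieg, D., Novak, E. and Vybíral, J. (2022), Lower bounds for integration and recovery in $L_2$. *Journal of Complexity* 72: 101662.

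Kushner, H. (1964), A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *Journal of Basic Engineering* 86: 97–106.

Landau, H. (1967), Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica* 117: 37–52.

Reynaud-Bouret, P. (2003), Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probability Theory and Related Fields* 126: 103–153.

Shekhar, S. and Javidi, T. (2021), Significance of gradient information in Bayesian optimization. *Proceedings of Machine Learning Research* 130: 2836–2844.

Sollich, P. and Halees, A. (2002), Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation* 14: 1393–1428.

Stein, M. (1999), *Interpolation of Spatial Data*. Springer, New York.

Thorin, O. (1977), On the infinite divisibility of the Pareto distribution. *Scandinavian Actuarial Journal* 1977: 31–40.

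Traub, J., Wasilkowski, G. and Woźniakowski, H. (1988), *Information-Based Complexity*. Academic Press, New York.

Wu, J., Poloczek, M., Wilson, A. and Frazier, P. (2017), Bayesian optimization with gradients. *Advances in Neural Information Processing Systems* 30.

Zador, P. (1982), Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28: 139–149.

Žilinskas, A. (1985), Axiomatic characterization of a global optimization algorithm and investigation of its search strategy. *Operations Research Letters* 4: 35–39.
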